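# The Exact Dimension-Free Rate of Broyden's Method for Initial Matrix Errors up to 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broyden's method with unit steps is applied to a linear system, the initial relative error in the Jacobian having spectral norm at most $\sigma$. For $\sigma\le 2/5$ it is proved that the worst-case error reduction after $r$ steps, over all dimensions, lies between $\sigma^r$ and $3\sigma^r$. The classical factor $\sigma/(1-\sigma)$ is thus replaced by $\sigma$, which no Krylov method can improve. The upper bound is a case of a theorem that also contains Broyden's superlinear estimate. Explicit examples show that the factor $\sigma$ fails whenever $1/2<\sigma<1$, and that for $5/6<\sigma<1$ the error can grow geometrically for $n-1$ steps in dimension $n$.

**1. Introduction.** Broyden's method [1] seeks a zero of a function $f$ from a starting point $x_0$ and an approximate Jacobian $B_0$. With unit steps it reads

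$$B_is_i=-f(x_i),\qquad x_{i+1}=x_i+s_i, \tag{1.1}$$

$$B_{i+1}=B_i+(y_i-B_is_i)s_i^T/s_i^Ts_i,\qquad y_i=f(x_{i+1})-f(x_i). \tag{1.2}$$

Except in Corollary 2 we take $f(x)=Ax-b$, where $A$ is real, nonsingular and of order $n$. The vector and matrix errors are

$$e_i=x_i-A^{-1}b,\qquad E_i=A^{-1}B_i-I. \tag{1.3}$$

We use $\|\cdot\|$ for the Euclidean vector norm and the spectral matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. We put $\varepsilon_i=\|e_i\|$ and $\sigma_0=\|E_0\|$. If the solution is reached, all later errors are taken to be zero.

The main theorem of Broyden's paper [2] states that, if $\sigma_0<1$,

$$\varepsilon_r\le (k/\sqrt r)^r\varepsilon_0,\qquad k=\|E_0\|_F/(1-\sigma_0). \tag{1.4}$$

Local superlinear convergence for nonlinear equations was proved by Broyden, Dennis and Moré [3], and nonlinear estimates of the form (1.4) by Lin, Ye and Zhang [9]. Gay [5] showed that a linear system is solved in at most $2n$ steps. Deuflhard, Freund and Walter [4] developed the method, with suitable step lengths, as a solver for large linear systems. In Hilbert space, Griewank [6] related the speed of convergence to the singular values and the essential norm of the initial error.

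For large systems neither (1.4) nor finite termination need describe the steps actually taken, since $\|E_0\|_F$ can equal $\sigma_0\sqrt n$. The dimension-free estimates known to us for (1.1)–(1.2) rest on bounding $\|E_is_i\|/\|s_i\|$. A bound $\sigma$ on this quotient gives the convergence factor $\sigma/(1-\sigma)$, as in [2, Eq. (3.10b)]. The same factor is guaranteed if $B_0$ is never updated.

We determine the true factor for $\sigma\le2/5$. Suppose that $\sigma_0<1$ and that $E_0=G+F$, where $\|G\|\le\sigma\le 2/5$. Theorem 2 gives

$$\varepsilon_r\le 3\left(\sigma+\frac{5\|F\|_F}{(1-\sigma_0)\sqrt r}\right)^r\varepsilon_0 . \tag{1.5}$$

In particular $\varepsilon_r\le3\sigma_0^r\varepsilon_0$ when $\sigma_0\le2/5$, so that at the end of this range the factor falls from $2/3$ to $2/5$. A companion estimate, valid for all $\sigma<1$, reduces to (1.4) when $G=0$.

The proof uses a measure of the error, built from a resolvent of $E_i$, that contracts by the factor $\sigma$ at every step. In Section 5 we construct systems showing that this factor is attained, and that it is exceeded for $1/2<\sigma<1$. The range $2/5<\sigma\le1/2$ is left open.

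**2. General Properties of a Step.** As in [2], when discussing a single iteration we drop the subscript $i$ and write $1$ for $i+1$. Since $y=As$, Eqs. (1.1)–(1.3) become

$$e=-(I+E)s,\qquad e_1=-Es,\qquad E_1=EQ,\qquad Q=I-ss^T/s^Ts. \tag{2.1}$$

By a *step* we mean any passage from $(E,e)$ to $(E_1,e_1)$ that satisfies (2.1) for some $s\ne0$.

The matrix $Q$ is an orthogonal projector, so $\|E_1\|\le\|E\|$. If $\sigma_0<1$, every $B_i$ is therefore nonsingular and

$$\|s_i\|\le\varepsilon_i/(1-\sigma_0). \tag{2.2}$$

We shall also need the identity on which (1.4) is based. For any matrix $F$,

$$\|FQ\|_F^2=\|F\|_F^2-\|Fs\|^2/\|s\|^2. \tag{2.3}$$

When $E=-\sigma I$ we have $\|e_1\|/\|e\|=\sigma/(1-\sigma)$. A better one-step inequality must therefore use some other measure of the error. The simplest is the length of the step,

$$\Phi(E,e)=\|(I+E)^{-1}e\|.$$

LEMMA 1. *If $\|E\|\le\sigma<1$, every step satisfies*

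$$\Phi(E_1,e_1)\le\mu\,\Phi(E,e),\qquad \mu=\sigma/\sqrt{1-\sigma^2}.$$

*Proof.* Let $s_1=-(I+E_1)^{-1}e_1$. Then $s_1=-e_1-E_1s_1=E(s-Qs_1)$. The vectors $s$ and $Qs_1$ are orthogonal, so $\|s_1\|^2\le\sigma^2(\|s\|^2+\|s_1\|^2)$. This proves the lemma.

**3. The Choice of an Error Measure.** Throughout this section $0<\sigma\le2/5$ and $\|E\|\le\sigma$. Define $\zeta\in(0,1/2]$ and three further constants by

$$\sigma=\frac{\zeta}{1+\zeta^2},\qquad a=\zeta^2,\qquad \tau=a(1+a),\qquad c=1+\tau. \tag{3.1}$$

They satisfy

$$(1+a)^2\sigma^2=a,\qquad (1+a)^2=c+a, \tag{3.2a}$$

$$a\le\tfrac14,\qquad \tau\le\tfrac5{16},\qquad c\le\tfrac{21}{16},\qquad \sigma\tau=\zeta^3\le\tfrac18. \tag{3.2b}$$

Our measure is

$$\Psi(E,e)=\|v\|+\frac{c\,\|Ev\|^2}{\sigma^2\|v\|},\qquad v=-(I-\tau E)^{-1}e, \tag{3.3}$$

with $\Psi(E,0)=0$. We first compare it with $\|e\|$.

LEMMA 2. *For all vectors $e$ and $e'$,*

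$$\tfrac89\|e\|\le\Psi(E,e)\le\tfrac{37}{14}\|e\|,\qquad |\Psi(E,e)-\Psi(E,e')|\le3\|e-e'\|.$$

*Proof.* By (3.2b), $\frac89\|e\|\le\|v\|\le\frac87\|e\|$. Since $\|v\|\le\Psi\le(1+c)\|v\|$, the first assertion follows.

Let $M=E^TE/\sigma^2$, whose eigenvalues lie in $[0,1]$. For $v\neq0$ put $u=v/\|v\|$ and $\alpha=u^TMu$. The gradient of $v^TMv/\|v\|$ is $2Mu-\alpha u$, and its squared norm is

$$4\|Mu\|^2-3\alpha^2\le4\alpha-3\alpha^2\le4/3.$$

Since $\Psi(E,\cdot)$ is continuous at the origin, it has Lipschitz constant at most $\frac87(1+2c/\sqrt3)<3$. This completes the proof.

Now consider a step scaled so that $\|s\|=1$, and put

$$w=v-s,\qquad \xi=s^Tv,\qquad P=1+\tau\xi,\qquad \rho=\|w\|/\|v\|,\qquad \beta=\|Qv\|=\|Qw\|.$$

Expanding $\|v-s\|^2$ gives

$$(1-\rho^2)\|v\|^2=2\xi-1. \tag{3.4}$$

The resolvent is useful because the next vector $v_1=-(I-\tau E_1)^{-1}e_1$ is a multiple of $w$.

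LEMMA 3. *With this notation, $\rho\le7/8$, $1<P\le3/2$, and*

$$w=E(s+\tau v), \tag{3.5a}$$

$$v_1=w/P,\qquad E_1v_1=EQv/P, \tag{3.5b}$$

$$\|w\|^2\le\sigma^2P^2/(1-a^3). \tag{3.5c}$$

*Proof.* By (2.1) and (3.3), $(I-\tau E)v=(I+E)s$. This is (3.5a). It also gives $w=c(I+E)^{-1}Ev$, so that

$$\rho\le c\sigma/(1-\sigma)\le7/8.$$

Hence $\xi>1/2$ by (3.4). Moreover $\xi\le\|v\|\le(1+\sigma)/(1-\sigma\tau)\le8/5$, and the bounds on $P$ follow.

Next, $s+\tau v=Ps+\tau Qw$. Substitution in (3.5a) gives $(I-\tau E_1)w=-Pe_1$, which proves (3.5b). The same decomposition gives $\|w\|^2\le\sigma^2(P^2+\tau^2\|w\|^2)$. Since $\sigma^2\tau^2=a^3$, this proves (3.5c).

When $w\ne0$ we define

$$g=\frac{\rho}{\sigma P}=\frac{\|v_1\|}{\sigma\|v\|},\qquad \lambda=\frac{g\beta^2}{\|w\|^2}. \tag{3.6}$$

The contraction of $\Psi$ will be reduced to the following scalar inequality.

LEMMA 4. *If $w\ne0$, then*

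$$\Delta\equiv\frac{(1-g)(1-\sigma^2g)}{c}-\sigma^2g+g^2\xi^2-\lambda(1-2\sigma\rho)\ \ge\ 0.$$

*Proof.* Put

$$p=(1+a)g\xi-1,\qquad d=\rho/\zeta-1,\qquad \omega=v^Tw=\|v\|^2-\xi,$$

and define $N\ge0$ by

$$N^2=p^2+(1+a)g(1-\rho^2)\omega^2/\|w\|^2 .$$

We shall express $\Delta$ through these quantities and show that $N^2$ dominates the other terms.

The pairs $(v,w)$ and $(v,s)$ have the same Gram determinant, so

$$\beta^2=\|v\|^2\|w\|^2-\omega^2. \tag{3.7}$$

Together with (3.4), this gives

$$\lambda(1-\rho^2)=g(2\xi-1)-g(1-\rho^2)\omega^2/\|w\|^2 .$$

From (3.1) and (3.2a) we also have

$$(1+a)(1-2\sigma\rho)=1-\rho^2+ad^2,$$

$$(1+a)^2(1-g)(1-\sigma^2g)/c=1-g+(a/c)(g-1)^2 .$$

Insert these three relations in $(1+a)^2\Delta$, and note that

$$1-g-ag+(1+a)^2g^2\xi^2-(1+a)g(2\xi-1)=p^2 .$$

The result is

$$(1+a)^2\Delta=N^2+(a/c)(g-1)^2-\tau\lambda d^2. \tag{3.8}$$

The last two terms nearly cancel. Indeed $(1+a)(1+d)=Pg=g+a(1+p)$, so that

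$$g-1=(1+a)d-ap. \tag{3.9}$$

Also $\beta\le\|w\|$ and, by (3.7), $\beta\le\|v\|\|w\|$. Hence (3.5c) gives

$$\lambda=\frac{\beta^2}{\sigma P\|v\|\|w\|}\le\frac{\|w\|}{\sigma P}\le(1-a^3)^{-1/2}\le1+a^3 .$$

Substitute this bound and (3.9) in (3.8), and discard the term $a^3p^2/c$. Since $1-(1+a)/c=a^2/c$ and $\tau/c\le5/21$, we obtain

$$(1+a)^2\Delta\ \ge\ N^2-\frac{2a\tau}{c}|pd|-\tau\Big(a^3+\frac{a^2}{c}\Big)d^2\ \ge\ N^2-\frac{N|d|}{8}-\frac{d^2}{50}. \tag{3.10}$$

It remains to bound $d$. Let $\Omega=(1+a)g(1-\rho^2)\omega$. By (3.4), $(1-\rho^2)\omega=(1+\rho^2)\xi-1$. Using (3.9) and $\rho^2=a(1+d)^2$, we find

$$\Omega=(1+\rho^2)(1+p)-(1+a)g=(c+\rho^2)p-(c-\zeta\rho)d. \tag{3.11}$$

On the other hand,

$$\Omega^2=(1+a)g(1-\rho^2)\|w\|^2\,(N^2-p^2),$$

and (3.5c) shows that $(1+a)g\|w\|^2\le\zeta\rho P/(1-a^3)<1$. Thus $p^2+\Omega^2\le N^2$.

Now $c+\rho^2<5/2$ and $c-\zeta\rho\ge1-\zeta+\zeta^2\ge3/4$. Cauchy's inequality applied to (3.11) therefore gives

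$$\tfrac34|d|\le(\tfrac{25}{4}+1)^{1/2}N\le3N.$$

So $|d|\le4N$, and the right side of (3.10) is at least $(1-\frac12-\frac{16}{50})N^2\ge0$. The lemma is proved.

THEOREM 1. *If $0<\sigma\le2/5$ and $\|E\|\le\sigma$, every step satisfies*

$$\Psi(E_1,e_1)\le\sigma\,\Psi(E,e).$$

*Proof.* By homogeneity we may take $\|s\|=1$. If $w=0$, then $v_1=0$ and there is nothing to prove. Otherwise put

$$\alpha=\frac{\|Ev\|^2}{\sigma^2\|v\|^2},\qquad \alpha_1=\frac{\|EQv\|^2}{\sigma^2\|w\|^2},\qquad \theta=\sigma^2g=\frac{\sigma\rho}{P}\in(0,1).$$

By (3.5b) and (3.6),

$$\sigma\Psi(E,e)-\Psi(E_1,e_1)=\sigma c\|v\|\Big[\frac{1-g}{c}+\alpha-g\alpha_1\Big]. \tag{3.12}$$

The quadratic form $J(t)=\|t\|^2-\|Et\|^2/\sigma^2$ is nonnegative, and hence convex. Since $Pv=\xi(s+\tau v)+Qv$, it follows that

$$P^2J(v)\le\frac{\xi^2J(s+\tau v)}{1-\theta}+\frac{J(Qv)}{\theta}.$$

Divide by $P^2\|v\|^2$ and use $\theta P^2\|v\|^2=\|w\|^2/g$. This gives

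$$1-\alpha\le\frac{T}{1-\theta}+\lambda-g\alpha_1,\qquad T=\frac{\xi^2J(s+\tau v)}{P^2\|v\|^2}. \tag{3.13}$$

We can evaluate $T$ exactly, because (3.5a) gives

$$J(s+\tau v)=2P-1+(\tau^2-g^2P^2)\|v\|^2.$$

Using $\xi^2=\|v\|^2-\beta^2$, $\tau\xi=P-1$ and $\beta^2/(P^2\|v\|^2)=\theta\lambda$, we obtain

$$T=1-(2P-1)\theta\lambda-g^2\xi^2 .$$

By (3.13) and $P\theta=\sigma\rho$, the bracket in (3.12) is at least

$$\frac{1-g}{c}+1-\lambda-\frac{T}{1-\theta}=\frac{\Delta}{1-\theta}.$$

Lemma 4 completes the proof.

**4. The Convergence of the Iteration.** We now allow $E_0$ to contain a second part that is controlled only in the Frobenius norm. Such a splitting is familiar from the Hilbert space theory [6], and the second part is treated by Broyden's identity (2.3).

THEOREM 2. *Let the iteration* (1.1)–(1.2) *be applied to a nonsingular linear system with $\sigma_0<1$. Let $E_0=G+F$, where $\|G\|\le\sigma$, and put $k=\|F\|_F/(1-\sigma_0)$. Then the following hold for every $r\ge1$.*

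(a) *If $0<\sigma\le2/5$, then*

$$\varepsilon_r\le3\,\big(\sigma+5k/\sqrt r\,\big)^r\varepsilon_0. \tag{4.1}$$

(b) *If $0\le\sigma<1$, $\mu=\sigma/\sqrt{1-\sigma^2}$ and $\kappa=(1+\sigma)/(1-\sigma)$, then*

$$\varepsilon_r\le\kappa\,\big(\mu+\kappa(1+\mu)k/\sqrt r\,\big)^r\varepsilon_0. \tag{4.2}$$

*Proof.* We may assume that $s_0,\dots,s_{r-1}$ are nonzero. Define

$$G_0=G,\qquad F_0=F,\qquad G_{i+1}=G_iQ_i,\qquad F_{i+1}=F_iQ_i.$$

Then $E_i=G_i+F_i$ and $\|G_i\|\le\sigma$. With $\eta_i=\|F_is_i\|/\|s_i\|$, Eq. (2.3) gives

$$\sum_{i<r}\eta_i^2\le\|F\|_F^2. \tag{4.3}$$

We treat both cases together by setting

$$(\Theta,\nu,K,L)=\begin{cases}(\Psi,\ \sigma,\ 9/8,\ 3)&\text{in case (a)},\\ (\Phi,\ \mu,\ 1+\sigma,\ 1/(1-\sigma))&\text{in case (b)}.\end{cases}$$

For matrices of norm at most $\sigma$, the measure $\Theta$ is multiplied by at most $\nu$ in a step, satisfies $\|e\|\le K\Theta$, and has Lipschitz constant $L$ in $e$.

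By (2.1),

$$e_i+F_is_i=-(I+G_i)s_i,\qquad e_{i+1}+F_is_i=-G_is_i.$$

The passage from $(G_i,\,e_i+F_is_i)$ to $(G_{i+1},\,e_{i+1}+F_is_i)$ is therefore a step. Writing $\Theta_i=\Theta(G_i,e_i)$ and using (2.2), we obtain

$$\Theta_{i+1}\le\nu\Theta_i+L(1+\nu)\|F_is_i\|\le\Big(\nu+\frac{KL(1+\nu)\eta_i}{1-\sigma_0}\Big)\Theta_i. \tag{4.4}$$

By (4.3), the average of $\eta_0,\dots,\eta_{r-1}$ is at most $\|F\|_F/\sqrt r$. The inequality between the arithmetic and geometric means now gives

$$\varepsilon_r\le K\Theta_r\le K\Theta_0\,\big(\nu+KL(1+\nu)k/\sqrt r\,\big)^r .$$

In case (a), $KL(1+\nu)\le189/40<5$ and $K\Theta_0\le\frac98\cdot\frac{37}{14}\varepsilon_0\le3\varepsilon_0$. In case (b), $KL=\kappa$ and $K\Theta_0\le\kappa\varepsilon_0$. This proves the theorem.

Taking $\sigma=0$ in (4.2) recovers (1.4) with the same constant. For a given $\sigma$, one may form $G$ by cutting the singular values $\lambda_j$ of $E_0$ down to $\sigma$. Then

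$$\|F\|_F^2=\sum_j\max(\lambda_j-\sigma,0)^2,$$

so only the excess over $\sigma$ enters $k$. Since $\sigma$ plays no part in the algorithm, it may be chosen separately for each $r$.

COROLLARY 1. *If $\sigma_0\le2/5$, then $\varepsilon_r\le3\sigma_0^r\varepsilon_0$ for all $r\ge1$. If $\sigma_0<1/\sqrt2$, the errors are bounded by a decreasing geometric sequence whose ratio, and whose first term relative to $\varepsilon_0$, depend only on $\sigma_0$.*

*Proof.* Take $F=0$ and $\sigma=\sigma_0$, and note that $\mu<1$ when $\sigma<1/\sqrt2$. If $\sigma_0=0$, the first step gives the solution.

Nothing in Section 3 uses finite dimensionality. We therefore obtain the same factor asymptotically for nonlinear operator equations. Recall that the essential norm of an operator is its distance from the operators of finite rank.

COROLLARY 2. *Let $f$ act in a real Hilbert space and have a Lipschitz continuous derivative near a zero $x_*$, with $A=f'(x_*)$ boundedly invertible. Suppose that* (1.1)–(1.2) *generate an infinite sequence of nonzero steps, and that the numbers $\varepsilon_i=\|x_i-x_*\|$ are square summable. If $A^{-1}B_0-I$ has essential norm $\delta<2/5$, then*

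$$\limsup_{r\to\infty}\varepsilon_r^{1/r}\le\delta.$$

*Proof.* Fix $\sigma\in(\delta,2/5]$, and write $E_0=G_0+F_0$ with $\|G_0\|\le\sigma$ and $F_0$ of finite rank. Put $G_{i+1}=G_iQ_i$, $F_i=E_i-G_i$, $\eta_i=\|F_is_i\|/\|s_i\|$ and $t_i=A^{-1}y_i-s_i$. Then $\|t_i\|/\|s_i\|=O(\varepsilon_i+\varepsilon_{i+1})$.

Equation (1.2) gives $F_{i+1}=F_iQ_i+t_is_i^T/\|s_i\|^2$, so that

$$\|F_{i+1}\|_F^2=\|F_i\|_F^2-\eta_i^2+\|t_i\|^2/\|s_i\|^2 .$$

Summation shows that $\eta_i\to0$. The vectors $\tilde e_i=A^{-1}f(x_i)$ satisfy

$$\tilde e_i+F_is_i=-(I+G_i)s_i,\qquad \tilde e_{i+1}+F_is_i-t_i=-G_is_i .$$

The first equation implies $\|\tilde e_i\|\ge(1-\sigma-\eta_i)\|s_i\|$. As in (4.4), Theorem 1 and Lemma 2 now give

$$\Psi(G_{i+1},\tilde e_{i+1})\le(\sigma+o(1))\,\Psi(G_i,\tilde e_i).$$

Since $\|\tilde e_i\|/\varepsilon_i\to1$, the upper limit is at most $\sigma$. Letting $\sigma$ decrease to $\delta$ proves the corollary.

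**5. Particular Systems.** To obtain lower bounds, we construct iterations whose normalised steps have a Toeplitz Gram matrix. Products of projectors along such stationary sequences, and their connection with analytic functions in the disc, were studied by Kwapień and Mycielski [8] for the Kaczmarz algorithm. Here the steps must in addition be those that Broyden's method selects. The symbol $\int$ denotes the mean over the unit circle.

LEMMA 5. *Let $q>0$ and $0<\sigma<1$. Let $h(z)=\sum_{j\ge0}h_jz^j$ be analytic in the unit disc and continuous on its closure, with real coefficients and $h_0=1$. Suppose that $m=2\operatorname{Re}h-1$ is nonnegative on the unit circle, and that*

$$q|h(z)|\le\sigma|1-qz|\quad\text{whenever } |z|=1\text{ and } m(z)>0. \tag{5.1}$$

*Then for every $r\ge1$ there are a linear system of order $r+1$ and starting values such that*

$$\|E_0\|\le\sigma,\qquad \operatorname{rank}E_0\le r,\qquad \varepsilon_i=q^i\varepsilon_0>0\quad(0\le i\le r). \tag{5.2}$$

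*Proof.* Since $\int m=1$, the part of the circle where $m>0$ is open and nonempty. For functions on this set we use the real inner product $\langle\phi,\psi\rangle=\operatorname{Re}\int\phi\bar\psi m$. Then $\langle z^i,z^j\rangle=h_{|i-j|}$.

On this set $|h|>1/2$, so (5.1) keeps $1-qz$ away from zero. We may therefore define

$$e_i=-\frac{(qz)^i}{1-qz},\qquad s_i=e_{i+1}-e_i=(qz)^i,\qquad \ell=\frac{qz}{1-qz}.$$

Clearly $\|e_i\|=q^i\|e_0\|$. The real span of $e_0,\dots,e_r$ has dimension $r+1$, and we identify it isometrically with $\mathbb R^{r+1}$. It contains $z^i$ and $\ell z^i=-q^{-i}e_{i+1}$ for $0\le i<r$. Define

$$E_0z^j=\ell\sum_{i=0}^{j}h_{j-i}z^i\qquad(0\le j<r),$$

and let $E_0$ vanish on the orthogonal complement of these $r$ monomials. Its rank is at most $r$.

We next bound its norm. Let $\Pi$ be the operation of discarding the negative powers in a Fourier series. For a real polynomial $\phi$ of degree less than $r$, we have $E_0\phi=\ell\psi$ with $\psi=\Pi(\bar h\phi)$.

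Since $\operatorname{Re}h\ge1/2$ in the disc, the function $u=1-1/h$ is bounded and analytic. On the circle $1-|u|^2=m/|h|^2$. Multiplication by $1/\bar h$ preserves series that contain only negative powers, so $\Pi(\bar u\psi)=\psi-\phi$. Hence

$$\int\frac{m|\psi|^2}{|h|^2}=\int|\psi|^2-\int|\bar u\psi|^2\le\int|\psi|^2-\int|\psi-\phi|^2=\int m|\phi|^2,$$

where the last equality uses $\int\psi\bar\phi=\int\bar h|\phi|^2$. By (5.1), $|\ell|\le\sigma/|h|$ wherever $m>0$. It follows that $\|E_0\|\le\sigma$.

Finally, define $E_{i+1}=E_iQ_i$, where $Q_i$ is formed from the above $s_i$. Then $E_{i+1}z^j=E_iz^j-h_{j-i}E_iz^i$ for $j\ge i$, and induction gives

$$E_iz^j=\ell\sum_{l=i}^{j}h_{j-l}z^l\qquad(i\le j<r).$$

In particular $E_is_i=-e_{i+1}$, and so $(I+E_i)s_i=-e_i$. Each $I+E_i$ is nonsingular. These are therefore the steps taken by the method when $A=I$, $b=0$, $x_0=e_0$ and $B_0=I+E_0$. The lemma is proved.

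THEOREM 3. *For every $r\ge1$, a linear system of order $r+1$ and starting values satisfying* (5.2) *exist in each of the following cases:*

(a) *$0<\sigma\le1/2$ and $q=\sigma$;*

(b) *$1/2<\sigma<1$ and $q$ is a certain number greater than $\sigma$, depending only on $\sigma$;*

(c) *$5/6<\sigma<1$ and $q=(6\sigma/5)^2>1$.*

*Proof.* We give a function $h$ for each case.

A. *The factor $\sigma$ is attained.* Take $h=1-qz$. At $z=e^{i\theta}$ we have $m=1-2q\cos\theta\ge0$, and (5.1) holds with equality.

B. *The factor $\sigma$ is exceeded.* For $q>1/2$ the preceding weight is negative near $z=1$. We replace it by a weight that vanishes on an arc, namely the eigenvalue density found by Gross and Witten [7] for a unitary matrix model. For $0<\gamma<1$ define $h$ by

$$2h(z)-1=\frac{(1-z)(1+z-S(z))}{2\gamma z},\qquad S(z)=\sqrt{(1+z)^2-4\gamma z},\qquad S(0)=1 .$$

Both zeros of $S^2$ are nonreal and lie on the unit circle. Thus $S$ is analytic in the disc, continuous on its closure and positive on $[-1,1]$. Also $1+z-S=2\gamma z+O(z^2)$, so $h$ has the regularity required in Lemma 5 and $h(0)=1$.

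Let $z=e^{i\theta}$ with $0\le\theta\le2\pi$, and put $t=\sin(\theta/2)$ and $C=\cos(\theta/2)$. Then

$$1-z=-2ite^{i\theta/2},\qquad 1+z=2Ce^{i\theta/2},\qquad S^2=4z(C^2-\gamma).$$

Where $C^2\ge\gamma$, the number $2h-1$ is purely imaginary, and $m=0$.

On the remaining arc put $\chi=\sqrt{\gamma-C^2}=\sqrt{t^2-1+\gamma}$. There $S=-2i\chi e^{i\theta/2}$, the sign being fixed by $S(-1)>0$. Hence $2h-1=2t(\chi-iC)/\gamma$, and

$$m=\frac{2t\chi}{\gamma}>0,\qquad |h|^2=\frac14+\frac{t\chi+t^2}{\gamma}. \tag{5.3}$$

We shall compare this with

$$|1-qz|^2=(1-q)^2+4qt^2. \tag{5.4}$$

For $q>1/2$ choose $\gamma=1/(2q)$. Since $2t\chi\le t^2+\chi^2$, we have on the arc

$$|h|^2\le\tfrac34-q+4qt^2=|1-qz|^2-(q-\tfrac12)^2 .$$

As $|1-qz|\le1+q$, condition (5.1) holds provided that

$$q\left[1-\Big(\frac{q-1/2}{1+q}\Big)^2\right]^{1/2}\le\sigma .$$

When $\sigma>1/2$ this inequality is strict at $q=\sigma$. By continuity it holds for some $q>\sigma$.

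C. *The error grows.* Use the same family with $\gamma=3/4$. Then $t^2-\chi^2=1/4$, and (5.3) becomes

$$|h|^2=\tfrac{25}{9}t^2-(\chi-\tfrac23t)^2\le\tfrac{25}{9}t^2 .$$

By (5.4), $|1-qz|\ge2t\sqrt q$. Thus $q|h|\le\frac56\sqrt q\,|1-qz|$ on the arc, which is (5.1) for $q=(6\sigma/5)^2$. This completes the proof.

**6. Some Consequences for the Worst Case.** Let $W_r(\sigma)$ be the supremum of $\varepsilon_r/\varepsilon_0$ over linear systems of all orders and all starting values with $\varepsilon_0>0$ and $\sigma_0\le\sigma$. Corollary 1 and Theorem 3(a) give

$$\sigma^r\le W_r(\sigma)\le3\sigma^r\qquad(0<\sigma\le2/5,\ r\ge1). \tag{6.1}$$

The second term in (4.1) also has the right form. Given $\sigma,\phi>0$ with $q=\sigma+\phi/\sqrt r\le1/2$, apply Theorem 3(a) with $q$ in place of $\sigma$. Put $G=(\sigma/q)E_0$ and $F=E_0-G$. Since $E_0$ has rank at most $r$,

$$\|G\|\le\sigma,\qquad \|F\|_F\le\phi,\qquad \varepsilon_r=(\sigma+\phi/\sqrt r)^r\varepsilon_0 .$$

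We do not claim that the constants $3$ and $5$ in (4.1) are best possible.

No Krylov method has a smaller worst-case factor than $\sigma$. This is the classical lower bound for a spectrum in a disc (see [10]), and the argument is short. Let $Z$ be the cyclic shift of order $n>r$, let $e_0$ be a coordinate vector, and take

$$A=(I-\sigma Z)/(1-\sigma^2),\qquad B_0=I.$$

Then $E_0=\sigma(Z-\sigma I)(I-\sigma Z)^{-1}$ has norm $\sigma$. The $r$th error of a Krylov method is $\pi(A)e_0$, where $\pi$ is a polynomial of degree at most $r$ with $\pi(0)=1$. It can be written as $\sum_{j\le r}c_jZ^je_0$ with $\sum_jc_j\sigma^{-j}=1$. By Cauchy's inequality its norm is at least $\sqrt{1-\sigma^2}\,\sigma^r$.

For $\sigma\le2/5$, the worst case of Broyden's method is therefore within a factor $3.3$ of that of the best Krylov method, uniformly in $r$. The method achieves this without a line search and without knowledge of $\sigma$.

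Two questions are not settled here. The bound $W_r(\sigma)=O(\sigma^r)$ holds for $\sigma\le2/5$ and fails for $1/2<\sigma<1$, and we do not know whether it holds throughout $2/5<\sigma\le1/2$. Likewise, $W_r(\sigma)$ tends to zero for $\sigma<1/\sqrt2$ and grows exponentially for $5/6<\sigma<1$, but the point of transition is undetermined. The latter examples do show that Broyden's hypothesis $\sigma_0<1$, although sufficient for convergence in each dimension, gives no bound on the errors that is uniform in both $r$ and $n$.
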